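\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{dfn}{Definition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\R}{\mathcal{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Snd}{\mathcal{S}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\qz}{\mathcal{Q}_{\mathbb{Z}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}[1]{\overline{#1}}
\DeclareMathOperator{\Ls}{Ls}
\DeclareMathOperator{\Rs}{Rs}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{A mean value theorem for blocking games in mis\`ere play}
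\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In normal play, the mean values of the summands describe a long sum up to a bounded error.
We prove a mis\`ere counterpart for blocking games, a class containing all dead-ending games, with no restriction on $\P$-positions.
Each blocking game has a lower and an upper side in Milnor's group of scoring games.
The sides are additive, they bound the mis\`ere outcome, and they are the values of the best invertible games below and above the game, modulo blocking games.
For a sum of any number of dead-ending games of birthday at most $d$, the sides give the exact outcome once one player holds $d^2$ optional passes.
Two additive mean values therefore sort these sums, up to an error of $d$, into those won by Left, those won by Right, and those won by whoever holds the passes.
\end{abstract}

\section{Introduction}

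In a combinatorial game, two players named Left and Right take turns, with nothing hidden and nothing left to chance, and play always comes to an end.
A player who has no move on their turn loses under the normal convention and wins under the mis\`ere convention.

Positions often split into many small components, and one would like to find the winner by studying each component once.
In normal play, the mean value theorem does this up to a bounded error.
Every game has a mean value, mean values add, and the sign of the total gives the winner whenever its absolute value exceeds the largest temperature of a component.
The theorem goes back to the work of Milnor~\cite{milnor} and Hanner~\cite{hanner} on scoring games.

Much of the effort in partizan mis\`ere play has gone into invertibility.
Only the empty game is invertible in general~\cite{mesdal}, so games are compared modulo restricted sets, following Plambeck and Siegel~\cite{ps}.
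Renault~\cite{renault} showed that all games of a dead-ending universe are invertible if the universe has no $\P$-position, that is, no position in which the player to move would gain by passing.
He also characterised the universes in which an additive integer, the witness function, gives the outcome.
Milley and Renault~\cite{mr22} then proved that the invertible dead-ending games are, up to equivalence, those with no $\P$-position among their followers.
Davies, Miller and Milley~\cite{dmm} showed that such $\P$-free games remain invertible and closed under sum in the larger class of blocking games, and Huntemann, Maciosowski and Milley~\cite{hmm} found a comparison test and canonical forms for them.
These positive results do not reach a position with a component as simple as $*=\{0|0\}$, and such components are common in dead-ending rulesets like Domineering, Snort or Hackenbush.
One may ask how much of the additive theory survives when $\P$-positions are allowed.

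We show that it survives in two copies.
To every blocking game $G$ we attach two of Milnor's scoring games, its sides $w_-(G)\leq w_+(G)$.
They are computed by a short recursion, they are additive (Theorem~\ref{th:add}), and they bound the mis\`ere outcome (Theorem~\ref{th:bounds}).
Each bound becomes exact when one player receives enough optional passes (Theorem~\ref{th:exact}).
For a sum of dead-ending games of birthday at most $d$, we need only $d^2$ passes, however many summands there are (Theorem~\ref{th:dsquare}).
Taking means gives two additive dyadic rationals $m_-\leq m_+$, and for such a sum $G$ our mean value theorem (Theorem~\ref{th:mean}) says the following, whoever starts:
\begin{itemize}
\item if $m_-(G)>d$, then Left wins $G$;
\item if $m_+(G)<-d$, then Right wins $G$;
\item if $m_-(G)<-d$ and $m_+(G)>d$, then either player wins if they alone are given $d^2$ passes.
\end{itemize}
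In the third case we do not determine who wins without passes.

The closest earlier ideas come from scoring games.
Johnson~\cite{johnson} attached an invertible upside and downside to each well-tempered scoring game, by replacing zugzwangs with one of their two optimal scores.
Our sides are modelled on his, although in his setting the relevant side is selected by the parity of the game.
Larsson, Nowakowski and Santos~\cite{waiting} used scores with one player allowed to pass in order to compare scoring games with numbers.
Their conditions on ends are akin to our Definition~\ref{def:sound}.
In mis\`ere play, measuring a game by adding integers to it is the method of tipping points of~\cite{mr22,dmm}, and the conditions in our Lemma~\ref{lem:fit} are a one-sided version of Renault's conditions on a witness function.

\subsection{Preliminaries}

A game $G$ is given by a finite set of Left options $G^L$ and a finite set of Right options $G^R$.
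The followers of $G$ are $G$ itself and the followers of its options.
The birthday $\beta(G)$ is the height of the game tree of $G$.
We write $G+H$ for the disjunctive sum, $kG$ for the sum of $k$ copies of $G$, and $\ov G$ for the conjugate of $G$, in which the players exchange roles.
We set $0=\{\cdot|\cdot\}$, $\one=\{0|\cdot\}$ and $\mathbf n=n\one$.
Bold type distinguishes these games from scores.

The mis\`ere outcome $o^-(G)$ is $\L$, $\R$, $\N$ or $\P$ according as the winner is Left, Right, the first player or the second player.
Outcomes are ordered by $\R<\N<\L$ and $\R<\P<\L$.
A game is $\P$-free if none of its followers has outcome $\P$.
As in~\cite{renault}, a universe is a set of games closed under sum, conjugation and taking options.

\begin{dfn}[\cite{ps}]
Let $\UU$ be a set of games.
We write $G\geq^-_\UU H$ if $o^-(G+X)\geq o^-(H+X)$ for all $X\in\UU$, and $G\equiv^-_\UU H$ if these outcomes are always equal.
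A game $G\in\UU$ is invertible modulo $\UU$ if $G+H\equiv^-_\UU0$ for some $H\in\UU$.
\end{dfn}

A Left end is a game with no Left option.
It is dead if all its followers are Left ends.
It is blocked if each of its Right options either is a blocked Left end or has a blocked Left end among its Left options.
The same terms apply symmetrically to Right ends.
A game is dead-ending (resp.\ blocking) if every end among its followers is dead (resp.\ blocked).
These games form universes $\EE\subset\BB$; see~\cite{mr13,dmm}.

We also need scoring games in which having the move is never a disadvantage.

\begin{dfn}[\cite{milnor}]
An integer $j$ is a Milnor game with no options, and $\Ls(j)=\Rs(j)=j$.
If $A$ and $B$ are non-empty finite sets of Milnor games with $\max_{u\in A}\Rs(u)\geq\min_{v\in B}\Ls(v)$, then $x=\langle A|B\rangle$ is a Milnor game, and
$$\Ls(x)=\max_{u\in A}\Rs(u),\qquad \Rs(x)=\min_{v\in B}\Ls(v).$$
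\end{dfn}

Thus $\Ls(x)$ and $\Rs(x)$ are the final scores when Left, respectively Right, starts and Left maximises.
In $x+y$, a move is made in one of the two components, and the final scores are added.
The game $-x$ is obtained by exchanging the players and negating the scores.

\begin{theo}[\cite{milnor}]
Sums and negatives of Milnor games are Milnor games.
For all Milnor games $x$ and $y$, we have $\Ls(x-x)=\Rs(x-x)=0$ and
$$\Rs(x)+\Rs(y)\leq\Rs(x+y)\leq\Ls(x)+\Rs(y)\leq\Ls(x+y)\leq\Ls(x)+\Ls(y).$$
\end{theo}

We write $x\geq y$ if $\Rs(x-y)\geq0$, and $x=y$ if $x\geq y$ and $y\geq x$.
By the theorem, the classes of equal games form a partially ordered abelian group $\MM$, on which $\Ls$ and $\Rs$ are well defined and order-preserving.
For an integer $j$, we have $x\geq j$ exactly when $\Rs(x)\geq j$, and $x\leq j$ exactly when $\Ls(x)\leq j$.
We define
$$o(x)=\begin{cases}\L&\text{if }\Rs(x)>0,\\ \N&\text{if }\Rs(x)\leq0\leq\Ls(x),\\ \R&\text{if }\Ls(x)<0.\end{cases}$$

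Section~\ref{sec:sides} constructs the sides and proves that they are additive on a universe $\Snd\supset\BB$.
Section~\ref{sec:out} relates them to outcomes and proves the mean value theorem.
Section~\ref{sec:inv} identifies them with the best invertible bounds on a game, and ends with examples marking the limits of the theory.

\section{The two sides of a game}
\label{sec:sides}

We begin with the usual rules for comparing games through their options, in the form needed for Milnor games.

\begin{lem}
\label{lem:forms}
Let $z=\langle A|B\rangle$ be a Milnor game.
\begin{enumerate}[(i)]
\item We have $\Rs(u-z)\leq0\leq\Ls(v-z)$ for all $u\in A$ and $v\in B$.
\item Let $z'=\langle A'|B'\rangle$ be a Milnor game. If each $u\in A$ is at most some $u'\in A'$, and $\Ls(v'-z)\geq0$ for all $v'\in B'$, then $z'\geq z$.
\item Let $A'$ and $B'$ be finite sets of Milnor games containing $A$ and $B$ respectively, up to equality. If $\Rs(u'-z)\leq0\leq\Ls(v'-z)$ for all $u'\in A'$ and $v'\in B'$, then $\langle A'|B'\rangle$ is a Milnor game equal to $z$.
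\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds because $u-z$ is a Left option and $v-z$ a Right option of $z-z$.
In (ii), a Right option of $z'-z$ is either some $v'-z$, or some $z'-u$, which has a Left option $u'-u\geq0$.
Both have $\Ls\geq0$, so $\Rs(z'-z)\geq0$.
In (iii), enlarging the option sets preserves the inequality that defines a Milnor game.
Part (ii) and its mirror image then give the equality.
\end{proof}

A mis\`ere player wants to run out of moves first.
We therefore charge each player one point per move.
If nobody wants to move at that price, we replace the position by an integer.

\begin{dfn}
\label{def:sides}
For $\varepsilon\in\{-,+\}$, we define a Milnor game $w_\varepsilon(G)$ for each game $G$ by recursion.
Let
$$a_\varepsilon(G)=\max_{G^L}\Rs(w_\varepsilon(G^L))-1,\qquad b_\varepsilon(G)=\min_{G^R}\Ls(w_\varepsilon(G^R))+1,$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, and abbreviate them to $a$ and $b$.
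If $a\geq b$, we call $G$ $\varepsilon$-hot and set
$$w_\varepsilon(G)=\langle\,w_\varepsilon(G^L)-1\mid w_\varepsilon(G^R)+1\,\rangle,$$
where $G^L$ and $G^R$ range over all options.
Otherwise we call $G$ $\varepsilon$-cold, and $w_\varepsilon(G)$ is the following integer:
\begin{itemize}
\item $0$ if $G=0$;
\item $b$ if $G$ is a non-zero Left end, and $a$ if $G$ is a non-zero Right end;
\item $b$ if $G$ is not an end and $a\geq0$, and $a$ if $G$ is not an end and $b\leq0$;
\item $a$ for $\varepsilon=-$ and $b$ for $\varepsilon=+$, if $G$ is not an end and $a<0<b$.
\end{itemize}
In the last case, $G$ is an $\varepsilon$-zugzwang.
We call $w_-(G)$ the lower side and $w_+(G)$ the upper side of $G$.
\end{dfn}

Here are some examples.
The game $W=\{\cdot\,|\,0,\one\}$, which is blocking but not dead-ending, will be used throughout.
$$\begin{array}{c|ccccccc}
G&\mathbf n&\ov{\mathbf n}&W&*&\{\one|\ov\one\}&\{\ov{\mathbf 2}|\mathbf 2\}&\{\ov{\mathbf 3}+*\,|\,\one\}\\ \hline
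w_-(G)&-n&n&0&-1&-2&\langle1|-1\rangle&\langle1|0\rangle\\
w_+(G)&-n&n&0&1&2&\langle1|-1\rangle&\langle3|0\rangle
\end{array}$$

\begin{lem}
\label{lem:basic}
Let $G$ be any game and let $\varepsilon\in\{-,+\}$.
\begin{enumerate}[(i)]
\item We have $w_+(\ov G)=-w_-(G)$.
\item We have $a_\varepsilon(G)\leq\Ls(w_\varepsilon(G))$ and $\Rs(w_\varepsilon(G))\leq b_\varepsilon(G)$, with equalities if $G$ is $\varepsilon$-hot.
\item All final scores of $w_\varepsilon(G)$ lie in $[-\beta(G),\beta(G)]$, and so do $a_\varepsilon(G)$ and $b_\varepsilon(G)$ when finite.
\item We have $w_-(G)\leq w_+(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (ii) is read off the definition, and (i) and (iii) follow from it by induction.
We prove (iv) by induction, omitting $G$ from the notation.
The induction hypothesis gives $a_-\leq a_+$ and $b_-\leq b_+$.
If $G$ is hot for both signs, we apply Lemma~\ref{lem:forms}(i) and (ii).
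If $G$ is cold only for the sign $-$, then $w_-\leq b_-\leq b_+=\Rs(w_+)$.
If it is cold only for the sign $+$, then $\Ls(w_-)=a_-\leq a_+\leq w_+$.

Suppose that $G$ is cold for both signs.
The claim is clear if $G$ is an end.
Otherwise, either $a_-<0$ and $w_-=a_-\leq a_+\leq w_+$, or $0\leq a_-\leq a_+$ and $w_-=b_-\leq b_+=w_+$.
\end{proof}

A player with no move wins, whatever the score says.
We restrict attention to games in which the score agrees with this rule.

\begin{dfn}
\label{def:sound}
A game is sound if $w_-(X)\geq0$ for every Left end $X$ among its followers, and $w_+(Y)\leq0$ for every Right end $Y$ among its followers.
The set of sound games is denoted $\Snd$.
\end{dfn}

The set $\Snd$ is closed under conjugation and taking options.
By Lemma~\ref{lem:basic}(iv), both sides of a sound Left end are non-negative, and both sides of a sound Right end are non-positive.
From now on, $w$, $a$, $b$, hot, cold and zugzwang refer to the lower side when no sign is given.
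Statements about the upper side follow by conjugation.

\begin{prop}
Every blocking game, and hence every dead-ending game, is sound.
\end{prop}

\begin{proof}
By induction and conjugation, it suffices to show that $b(X)\geq0$ when $X$ is a non-zero blocked Left end with sound options.
If $X^R$ is a Left end, then $w(X^R)\geq0$.
If not, some $X^{RL}$ is a Left end, so $\Ls(w(X^R))\geq a(X^R)\geq-1$.
Hence $b(X)\geq0$.
\end{proof}

To add cold games, we describe their lower side by conditions that are preserved under sums.
We say that an integer $x$ \emph{fits} $G$ if
\begin{enumerate}[(F1)]
\item $a(G)\leq x\leq b(G)$;
\item if $x<0$, then $a(G)=x$;
\item if $x>0$, then $b(G)=x$;
\item if $x\geq0$, then $G$ is a Left end or $a(G)\geq0$;
\item if $x=0$, then $G$ is a Right end or $b(G)=0$.
\end{enumerate}

\begin{lem}
\label{lem:fit}
If $G$ is sound and cold, then $w(G)$ fits $G$.
Conversely, if an integer $x$ fits a game $G$, then $w(G)=x$.
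\end{lem}

\begin{proof}
Let $G$ be sound and cold, and let $x=w(G)$.
If $G=0$, then $x=0$.
If $G$ is a non-zero Left end, then $x=b(G)\geq0$.
If it is a non-zero Right end, then $x=a(G)\leq0$.
If it is not an end, then either $x=a(G)<0$ or $x=b(G)>a(G)\geq0$.
The five conditions hold in each case.

Now let $x$ fit $G$.
If $G$ is hot, (F1) forces $a(G)=b(G)=x$, so $\Ls(w(G))=\Rs(w(G))=x$ and $w(G)=x$.
Suppose that $G$ is cold.
If $x<0$, then $a(G)=x$ is finite and negative, so $w(G)=a(G)=x$.
If $x>0$, then $b(G)=x$, and $w(G)=b(G)$ by (F4).
If $x=0$, then $G$ is a Left end or $a(G)=0$, and $G$ is a Right end or $b(G)=0$.
As $a(G)<b(G)$, the game $G$ is $0$, a Left end with $b(G)=0$, or a Right end with $a(G)=0$.
Hence $w(G)=0$.
\end{proof}

In a universe with Renault's quotient $\qz$ and witness function $f$, the conditions on $f$ established in~\cite[Section 3]{renault} show by induction that $-f(G)$ fits $G$.
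Those conditions are symmetric in the players, so both sides equal $-f$.
Up to sign, the sides thus extend every witness function.

\begin{theo}
\label{th:add}
Let $G$ and $H$ be sound games.
Then $G+H$ is sound, and
$$w_-(G+H)=w_-(G)+w_-(H),\qquad w_+(G+H)=w_+(G)+w_+(H).$$
Moreover, if $G$ or $H$ is hot, then so is $G+H$.
\end{theo}

\begin{proof}
Put $K=G+H$, $x=w(G)$ and $y=w(H)$.
We prove $w(K)=x+y$ by induction on $\beta(K)$.

Suppose first that one summand, say $G$, is hot.
The Left options of the Milnor game $z=x+y$ are the games $w(G^L)-1+y$ and, if $H$ is hot, the games $x+w(H^L)-1$.
By induction, they all occur among the games $w(K^L)-1$, up to equality.
Further games occur there only if $H$ is cold.
They are equal to games $u'=x+w(H^L)-1$, for which $\Rs(u'-z)\leq a(H)-y\leq0$.
In the same way, the games $w(K^R)+1$ are the Right options of $z$ together with, if $H$ is cold, games $v'$ for which $\Ls(v'-z)\geq b(H)-y\geq0$.
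By Lemma~\ref{lem:forms}(i) and (iii), $K$ is hot and $w(K)=z$.

Suppose now that $G$ and $H$ are both cold.
Then $x$ fits $G$ and $y$ fits $H$, and by induction
\begin{equation}
\label{eq:ab}
a(K)=\max(a(G)+y,\,x+a(H)),\qquad b(K)=\min(b(G)+y,\,x+b(H)).
\end{equation}
We check that $x+y$ fits $K$.
Condition (F1) follows from~\eqref{eq:ab}.
If $x$ or $y$ is negative, (F2) for that summand gives $a(K)=x+y$.
If $x$ or $y$ is positive, (F3) for that summand gives $b(K)=x+y$.
This proves (F2) and (F3).
It also proves (F4) unless $x,y\geq0$, and (F5) unless $x=y=0$.
If $x,y\geq0$ and $K$ is not a Left end, then some summand is not a Left end and has $a\geq0$, so $a(K)\geq0$.
If $x=y=0$ and $K$ is not a Right end, then some summand is not a Right end and has $b=0$, so $b(K)=0$.
Lemma~\ref{lem:fit} now gives $w(K)=x+y$.

Conjugation gives the formula for $w_+$.
Finally, a Left end among the followers of $K$ is a sum of two sound Left ends, so its lower side is non-negative.
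Right ends are symmetric, and $K$ is sound.
\end{proof}

In particular, $\Snd$ is a universe.

\section{Outcomes and mean values}
\label{sec:out}

We first show that the sides bound the ordinary mis\`ere outcome.

\begin{theo}
\label{th:bounds}
For every sound game $G$, we have $o(w_-(G))\leq o^-(G)\leq o(w_+(G))$.
\end{theo}

\begin{proof}
By conjugation, we only need the first inequality.
We prove by induction that Left wins $G$ playing first if $\Ls(w(G))\geq0$, and playing second if $\Rs(w(G))\geq1$.

Assume $\Ls(w(G))\geq0$.
If $G$ is a Left end, she wins at once.
Otherwise $a(G)\geq0$, by Lemma~\ref{lem:basic}(ii) if $G$ is hot and by (F4) if $G$ is cold.
She moves to an option with $\Rs(w(G^L))\geq1$ and wins.

Assume $\Rs(w(G))\geq1$.
Since $G$ is sound, it is not a Right end.
As $b(G)\geq1$, each of Right's moves leads to an option with $\Ls(w(G^R))\geq0$, which Left wins playing first.
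\end{proof}

The game $W$ acts as an optional pass for Right.
More precisely, let $G$ be sound and consider the variant of $G$ in which Right may skip up to $k$ turns, a player with no move in $G$ on their turn still being the winner.
This variant has the same outcome as $G+kW$.
Indeed, if Right wins the variant, he follows his strategy in $G+kW$, moving from $W$ to $0$ in place of each skip.
When he is to move in $Y+k'W$ with $Y$ a Right end, he wins by Theorem~\ref{th:bounds}, since $w_+(Y+k'W)\leq0$.
If Left wins the variant, she follows her strategy and answers any move from $W$ to $\one$ by moving from $\one$ to $0$, which merely deprives Right of a skip.
Likewise, $\ov W$ is an optional pass for Left.

Both sides of $W$ and $\ov W$ are $0$, so passes do not affect the bounds of Theorem~\ref{th:bounds}.
We now show that enough passes make the bounds exact.
Let $\zeta(G)$ be the largest birthday of a follower of $G$ that is a zugzwang for either sign, or $0$ if there is none.
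We have $\zeta(\ov G)=\zeta(G)\leq\beta(G)$.

\begin{theo}
\label{th:exact}
Let $G$ be sound and let $k\geq\zeta(G)$.
Then
$$o^-(G+kW)=o(w_-(G))\qquad\text{and}\qquad o^-(G+k\ov W)=o(w_+(G)).$$
\end{theo}

\begin{proof}
We prove the first equality, the second being its conjugate.
Theorems~\ref{th:add} and~\ref{th:bounds} give $o^-(G+kW)\geq o(w(G))$.
For the reverse inequality, we use the following consequence of soundness and Lemma~\ref{lem:basic}(ii).
\begin{itemize}
\item[($\dagger$)] If $H$ is sound and $\Ls(w(H))<0$, then $H$ has a Left option, and all its Left options satisfy $\Rs(w(H^L))\leq0$.
\end{itemize}
Left has no move in $kW$.
By ($\dagger$), it is therefore enough to show that Right wins $G+kW$ playing first whenever $\Rs(w(G))\leq0$ and $k\geq\zeta(G)$.
We use induction on $\beta(G)$.

If $G$ is a Right end, then $w_+(G+kW)\leq0$ and Theorem~\ref{th:bounds} applies.
If $b(G)\leq0$, Right moves to some $G^R+kW$ with $\Ls(w(G^R))<0$.
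By ($\dagger$), Left has to move to a position that Right wins by induction.

In the remaining case, $b(G)$ is finite and $\Rs(w(G))\leq0<b(G)$.
By Definition~\ref{def:sides}, this happens only when $G$ is a zugzwang.
Hence $w(G)=a(G)<0$ and $k\geq\beta(G)\geq1$.
Right moves to $G+(k-1)W$.
By ($\dagger$), Left has to move to some $G^L+(k-1)W$ with $\Rs(w(G^L))\leq0$.
Since $k-1\geq\beta(G^L)\geq\zeta(G^L)$, Right wins by induction.
\end{proof}

One might expect a long sum to need many passes.
For dead-ending games this is not so, because a sum with many non-zero components is never a zugzwang.

\begin{theo}
\label{th:dsquare}
Let $G=G_1+\dots+G_n$, where each $G_i$ is dead-ending and has birthday at most $d$.
Then $\zeta(G)\leq d^2$.
Consequently, for every $k\geq d^2$,
$$o^-(G+kW)=o\Big(\sum_iw_-(G_i)\Big)\qquad\text{and}\qquad o^-(G+k\ov W)=o\Big(\sum_iw_+(G_i)\Big).$$
\end{theo}

\begin{proof}
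The followers of $G$ and of $\ov G$ are sums of the same kind.
It thus suffices to prove $\beta(G)\leq d^2$ when $G$ is itself a zugzwang for the lower side.
We may assume that no $G_i$ is $0$.

Since $G$ is cold, every $G_i$ is cold by Theorem~\ref{th:add}.
So $x_i=w(G_i)$ is an integer fitting $G_i$.
By additivity, $\sum_ix_i=w(G)<0$ and
$$1\leq b(G)=\min_i\Big(b(G_i)+\sum_{j\neq i}x_j\Big).$$
It follows that $b(G_i)>x_i$ for every $i$.
By (F3) we get $x_i\leq0$, and by (F5) we can have $x_i=0$ only if $G_i$ is a Right end.
However, the options of a non-zero dead Right end are sound Right ends, so its lower side is at most $-1$.
Hence $x_i\leq-1$ for every $i$.

Take an index $i$ attaining the minimum above.
As $G$ is not an end, $b(G_i)$ is finite, so it is at most $d$ by Lemma~\ref{lem:basic}(iii).
Therefore $1\leq d-(n-1)$, that is, $n\leq d$.
This gives $\beta(G)=\sum_i\beta(G_i)\leq d^2$.
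The formulas follow from Theorems~\ref{th:add} and~\ref{th:exact}.
\end{proof}

The number $d^2$ is asymptotically optimal.
Our example uses the conjugates of the dead ends that serve as test games in~\cite{lmnrs}.

\begin{prop}
For every $d\geq2$, there is a sum $G$ of dead-ending games of birthday at most $d$ such that $o^-(G+(d-1)^2W)\neq o(w_-(G))$.
\end{prop}

\begin{proof}
Let $M_1=\one$, $M_{i+1}=\{0,M_i\,|\,\cdot\}$ and $Z=\{0\,|\,(d-1)\ov\one\}$.
All these games have lower side $-1$.
So $G=Z+(d-1)M_d$ has $o(w(G))=\R$.

We show by induction on $k$ that Left wins $Z+M_{i_1}+\dots+M_{i_{d-1}}+kW$ playing second whenever $\sum_j(i_j-1)\geq k$.
If Right moves in $Z$, the lower side becomes $0$ and Left wins by Theorem~\ref{th:bounds}.
If he moves from $W$ to $\one$, she moves from $\one$ to $0$.
If he moves from $W$ to $0$, she moves from some $M_{i_j}$ with $i_j\geq2$ to $M_{i_j-1}$.
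In the last two cases she wins by induction.
Taking $k=(d-1)^2$ and all $i_j=d$ proves the result.
\end{proof}

We now recall Hanner's mean value $m(x)$ and temperature $t(x)$ of a Milnor game $x$.
They are computed along with two functions $\Ls_\tau(x)$ and $\Rs_\tau(x)$ of $\tau\geq0$.
For an integer $x$, we have $t(x)=0$ and $\Ls_\tau(x)=\Rs_\tau(x)=m(x)=x$.
For $x=\langle A|B\rangle$, the temperature is the least $\tau\geq0$ at which
$$\max_{u\in A}\Rs_\tau(u)-\tau\qquad\text{and}\qquad\min_{v\in B}\Ls_\tau(v)+\tau$$
agree, and $m(x)$ is their common value.
The functions $\Ls_\tau(x)$ and $\Rs_\tau(x)$ are given by these two expressions for $\tau\leq t(x)$, and equal $m(x)$ afterwards.
Both stay between $\Rs(x)$ and $\Ls(x)$, and $m(x)$ is a dyadic rational; see~\cite[Chapter II]{siegel}.
If all final scores of $x$ lie in $[-d,d]$, comparing the two expressions at $\tau=d$ shows that $t(x)\leq d$.

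\begin{theo}[\cite{hanner}]
\label{th:hanner}
Let $x=x_1+\dots+x_n$ be a sum of Milnor games and let $t=\max_it(x_i)$.
Then $m(x)=\sum_im(x_i)$ and
$$m(x)-t\leq\Rs(x)\leq m(x)\leq\Ls(x)\leq m(x)+t.$$
\end{theo}

In particular $m(x)=\lim\Rs(nx)/n$, so $m$ is an order-preserving homomorphism on $\MM$.
We define the lower and upper mean values of a sound game by $m_\pm(G)=m(w_\pm(G))$.
We can now state the main theorem.

\begin{theo}
\label{th:mean}
Let $G=G_1+\dots+G_n$, where each $G_i$ is sound (for instance, blocking) and has birthday at most $d$.
Let $t$ be the largest temperature of a side of a summand.
Then $t\leq d$ and $m_\pm(G)=\sum_im_\pm(G_i)$.
Moreover:
\begin{enumerate}[(i)]
\item if $m_-(G)>t$, then $o^-(G+kW)=\L$ for all $k\geq0$, and in particular $o^-(G)=\L$;
\item if $m_+(G)<-t$, then $o^-(G+k\ov W)=\R$ for all $k\geq0$, and in particular $o^-(G)=\R$;
\item if $m_-(G)<-t$, then $o^-(G+kW)=\R$ for all $k\geq\zeta(G)$;
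\item if $m_+(G)>t$, then $o^-(G+k\ov W)=\L$ for all $k\geq\zeta(G)$.
\end{enumerate}
If the summands are dead-ending, then (iii) and (iv) hold for all $k\geq d^2$.
\end{theo}

\begin{proof}
Lemma~\ref{lem:basic}(iii) gives $t\leq d$.
By Theorems~\ref{th:add} and~\ref{th:hanner}, the mean values add, and $\Ls(w_\pm(G))$ and $\Rs(w_\pm(G))$ are within $t$ of $m_\pm(G)$.
Hence $o(w_\pm(G))$ is $\L$ if $m_\pm(G)>t$, and $\R$ if $m_\pm(G)<-t$.
Parts (i) and (ii) now follow from Theorem~\ref{th:bounds}, parts (iii) and (iv) from Theorem~\ref{th:exact}, and the last sentence from Theorem~\ref{th:dsquare}.
\end{proof}

For example, the dead-ending game $J=\{\ov{\mathbf 3}+*\,|\,\one\}$ has birthday $5$ and mean values $1/2$ and $3/2$.
The sides of $2nJ+j\one$ are the integers $n-j$ and $3n-j$.
So Left wins this sum if $j<n$, and Right wins it if $j>3n$.
For $n<j<3n$, either player wins when given $25$ passes.

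\section{Comparison with invertible games}
\label{sec:inv}

So far, the sides have been defined from the game tree.
We now recover them from the mis\`ere order.
We use a special case of the comparison test of Larsson, Nowakowski and Santos~\cite{absolute}, and include its short proof.

\begin{lem}
\label{lem:test}
Let $\UU$ be a universe and $K$ a game.
Suppose that Left wins $K+X$ playing first for every Left end $X\in\UU$, and that every $K^R$ has a Left option $K^{RL}\geq^-_\UU0$.
Then $K\geq^-_\UU0$.
\end{lem}

\begin{proof}
We prove $o^-(K+X)\geq o^-(X)$ by induction on $X\in\UU$.
If Left wins $X$ playing first, then either $X$ is a Left end and the first hypothesis applies, or her winning move in $X$ also wins $K+X$ by induction.
If she wins $X$ playing second, then Right has a move in $K+X$.
A move in $X$ loses by induction, and she answers a move to $K^R+X$ by moving to $K^{RL}+X$.
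\end{proof}

For blocking games, the closure and invertibility statements in the next proposition are known~\cite{mr22,dmm}.
We need them modulo $\Snd$.

\begin{prop}
\label{prop:pfree}
A sound game is $\P$-free if and only if each of its followers has equal sides.
The $\P$-free sound games form a universe, and each of them satisfies $H+\ov H\equiv^-_\Snd0$.
\end{prop}

\begin{proof}
By Theorem~\ref{th:bounds}, a sound game with equal sides does not have outcome $\P$.
Conversely, let $H$ be sound and $\P$-free.
By induction its options have equal sides, so $a_-(H)=a_+(H)$ and $b_-(H)=b_+(H)$.
Using Lemma~\ref{lem:forms} in the hot case, we see that the sides of $H$ are equal unless $H$ is a zugzwang.
In a zugzwang, both players have options, every $H^L$ has $\Rs(w_+(H^L))\leq0$, and every $H^R$ has $\Ls(w_-(H^R))\geq0$.
Theorem~\ref{th:bounds} would then give $o^-(H)=\P$.
This proves the first statement, and closure under sum follows from Theorem~\ref{th:add}.

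Let $K=H+\ov H$, so that $w(K)=0$.
For a sound Left end $X$, we have $w(K+X)\geq0$, and Left wins $K+X$ playing first.
She can mirror any Right move in $K$, reaching $H'+\ov{H'}$ for an option $H'$ of $H$.
By induction and Lemma~\ref{lem:test}, $K\geq^-_\Snd0$.
Since $K$ is its own conjugate, $K\equiv^-_\Snd0$.
\end{proof}

In particular $W+\ov W\equiv^-_\Snd0$, so copies of $W$ and $\ov W$ cancel in pairs.

When a game has equal sides, we call their common class in $\MM$ its \emph{value}.
Every Milnor game $x$ is the value of a $\P$-free dead-ending game $\Gamma(x)$.
To see this, set $\Gamma(n)=\ov{\mathbf n}$ and $\Gamma(-n)=\mathbf n$ for integers $n\geq0$, and
$$\Gamma(\langle A|B\rangle)=\{\,\Gamma(u+1),\ u\in A\mid\Gamma(v-1),\ v\in B\,\}.$$
Induction on the height of $x$ gives $w_\pm(\Gamma(x))=x$.
Every follower of $\Gamma(x)$ has the form $\Gamma(y)$, and the only ends among them are games $\mathbf n$ and $\ov{\mathbf n}$.

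\begin{lem}
\label{lem:invertible}
Let $\UU$ be a universe with $W\in\UU\subseteq\Snd$.
Every game that is invertible modulo $\UU$ has equal sides.
\end{lem}

\begin{proof}
Let $G,H\in\UU$ be such that $K=G+H\equiv^-_\UU0$.
The game $\ov\one+kW$ belongs to $\UU$ and has outcome $\L$, so $o^-(K+\ov\one+kW)=\L$ for every $k$.
Theorem~\ref{th:exact} gives $\Rs(w_-(K))+1>0$, that is, $w_-(K)\geq0$.
Symmetrically, $w_+(K)\leq0$.
The non-negative elements $w_+(G)-w_-(G)$ and $w_+(H)-w_-(H)$ of $\MM$ thus have a non-positive sum, and both are $0$.
\end{proof}

Together with Proposition~\ref{prop:pfree}, this shows that the absence of $\P$-positions, Renault's hypothesis, is necessary as well as sufficient in these universes: if $W\in\UU\subseteq\Snd$, then all games of $\UU$ are invertible modulo $\UU$ exactly when $\UU$ has no $\P$-position.

The next lemma turns an inequality in $\MM$ into a mis\`ere inequality.

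\begin{lem}
\label{lem:lift}
If $K$ is sound, $w_-(K)\geq0$ and $k\geq\beta(K)$, then $K+k\ov W\geq^-_\Snd0$.
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:test}, by induction on $\beta(K)$.
For a sound Left end $X$, we have $w(K+k\ov W+X)\geq0$, so Left wins this game playing first.

A Right option of $K+k\ov W$ has the form $K^R+k\ov W$, and
$$\Ls(w(K^R))\geq b(K)-1\geq\Rs(w(K))-1\geq-1.$$
If $K^R$ is a Left end, then $w(K^R)\geq0$ and Left moves to $K^R+(k-1)\ov W$.
Otherwise $a(K^R)\geq-1$, by Lemma~\ref{lem:basic}(ii) if $K^R$ is hot, and by (F2) or (F4) if it is cold.
She then moves to some $K^{RL}+k\ov W$ with $w(K^{RL})\geq0$.
In both cases, the induction hypothesis shows that her option is at least $0$ modulo $\Snd$.
\end{proof}

\begin{theo}
\label{th:sandwich}
Let $\UU$ be $\BB$ or $\Snd$, and let $G,H\in\UU$.
\begin{enumerate}[(i)]
\item If $G\geq^-_\UU H$, then $w_-(G)\geq w_-(H)$ and $w_+(G)\geq w_+(H)$.
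\item There are $\P$-free blocking games $G_-$ and $G_+$, of values $w_-(G)$ and $w_+(G)$, such that $G_+\geq^-_\UU G\geq^-_\UU G_-$.
\end{enumerate}
Hence, modulo $\UU$, the lower side of $G$ is the greatest value of an invertible game below $G$, and the upper side is the least value of an invertible game above $G$.
\end{theo}

\begin{proof}
By conjugation, we only treat lower sides.

For (i), let $X=\Gamma(1-w(H))$ and let $k$ be large.
Then $X+kW$ is blocking, and $H+X+kW$ has outcome $\L$.
So $G+X+kW$ has outcome $\L$ as well.
Theorem~\ref{th:exact} gives $\Rs(w(G)-w(H))+1>0$, that is, $w(G)\geq w(H)$.

For (ii), let $F=\Gamma(w(G))$.
Then $w(G+\ov F)=0$, so $G+\ov F+k\ov W\geq^-_\Snd0$ for large $k$ by Lemma~\ref{lem:lift}.
The game $G_-=F+kW$ is blocking and $\P$-free, and has value $w(G)$.
Adding it to both members and using Proposition~\ref{prop:pfree}, we get $G\geq^-_\Snd G_-$.
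This inequality also holds modulo $\BB\subseteq\Snd$.

The last assertion follows from (i), (ii), Proposition~\ref{prop:pfree} and Lemma~\ref{lem:invertible}.
\end{proof}

For $\P$-free games, the proof of (i) works with $k=0$.
Conversely, the outcome of a sum of $\P$-free sound games is $o$ of the sum of their values.
So the value is an isomorphism of ordered groups from the $\P$-free blocking games modulo themselves, a group studied in~\cite{hmm}, onto $\MM$.
We also obtain a description of the two mean values that does not mention scoring games.

\begin{cor}
Among the additive maps $\mu:\BB\to\mathbb R$ that preserve $\geq^-_\BB$ and satisfy $\mu(\ov\one)=1$ and $\mu(W)=0$, the least is $m_-$ and the greatest is $m_+$.
\end{cor}

\begin{proof}
Both $m_-$ and $m_+$ are such maps, by Theorems~\ref{th:add} and~\ref{th:sandwich}.
Let $\mu$ be any such map.
Proposition~\ref{prop:pfree} gives $\mu(\one)=-1$ and $\mu(\ov W)=0$.
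For $G\in\BB$, put $j_n=\Rs(w(nG))$.
Lemma~\ref{lem:lift} applied to $nG+\Gamma(-j_n)$ yields $n\mu(G)\geq j_n$.
Dividing by $n$ and letting $n$ grow, we get $\mu(G)\geq m_-(G)$.
The same argument for the map $G\mapsto-\mu(\ov G)$ gives $\mu\leq m_+$.
\end{proof}

As with Johnson's sides~\cite{johnson}, the inequality $w_-\leq w_+$ is the only constraint on the pair.

\begin{prop}
For all $x\leq y$ in $\MM$, some dead-ending game has lower side $x$ and upper side $y$.
\end{prop}

\begin{proof}
Write $x=\langle A|B\rangle$ and $y=\langle C|D\rangle$, using $\langle j|j\rangle$ for an integer $j$.
The game $*+\one$ has sides $-2$ and $0$, and $*+\ov\one$ has sides $0$ and $2$.
Let the Left options of $G$ be $\Gamma(u+1)$ for $u\in A$, and $\Gamma(u+1)+k(*+\one)$ for $u\in C$.
Let its Right options be $\Gamma(v-1)+k(*+\ov\one)$ for $v\in B$, and $\Gamma(v-1)$ for $v\in D$.
This game is dead-ending.

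The games $w_-(G^L)-1$ form the set $A\cup(C-2k)$, and the games $w_-(G^R)+1$ form the set $B\cup D$.
For large $k$, we have $\Rs(u-2k-x)\leq0$ for all $u\in C$.
For $v\in D$, we have $\Ls(v-x)\geq\Ls(v-y)\geq0$.
Lemma~\ref{lem:forms} gives $w_-(G)=x$.
For the upper side, the two sets are $A\cup C$ and $(B+2k)\cup D$, and the symmetric argument gives $w_+(G)=y$.
\end{proof}

Soundness cannot be weakened in the presence of $W$.
The game $\{\cdot\,|\,\mathbf 2\}$, which generates Renault's universe without non-zero invertible games, is not sound.
In fact, any unsound game is an obstruction.

\begin{prop}
Let $\UU$ be a universe containing $W$ and not contained in $\Snd$.
Then there is $X\in\UU$ such that $o^-(X+kW)\neq o^-(X+\one+\ov\one+kW)$ for all large $k$.
In particular, $\Snd$ is the largest universe containing $W$ modulo which $\one+\ov\one$ is equivalent to $0$.
\end{prop}

\begin{proof}
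Take an unsound game $X\in\UU$ of least birthday.
Its options are sound, so up to conjugation $X$ is a Left end with $b(X)<0$.
Hence some option satisfies $\Ls(w(X^R))\leq-2$.
By Theorem~\ref{th:exact}, $o^-(X^R+\ov\one+kW)=\R$ for large $k$.

Playing first, Left wins the Left end $X+kW$.
In $X+\one+\ov\one+kW$, her only move is to $X+\ov\one+kW$, and Right wins by moving to $X^R+\ov\one+kW$.
The last statement now follows from Proposition~\ref{prop:pfree}.
\end{proof}

Thus no additive map on such a universe that agrees with $w_-$ on $\one$ and $\ov\one$ can satisfy Theorem~\ref{th:exact} for all large $k$.

We close with two further limits.
First, unlike Johnson's sides, ours do not determine a game up to equivalence.
The games $*+*$ and $\{\one|\ov\one\}$ both have sides $-2$ and $2$, but their outcomes are $\N$ and $\P$.

Second, one has to leave $\EE$ to make the bounds exact, even for dead-ending games.
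Let $G=\{0,*\,|\,*\}$, whose lower side is $-1$.
Playing first, Left wins $G$ by moving to $*$, and she wins $G+X$ for a non-zero dead Left end $X$ by moving to $X$.
She can also answer Right's move to $*$ by moving to $0$.
So $G\geq^-_\EE0$ by Lemma~\ref{lem:test}, although $o(w_-(G))=\R$ and $o(w_-(0))=\N$.
Hence Theorem~\ref{th:sandwich}(i) fails modulo $\EE$, and for $d\geq2$ no dead-ending game can replace $kW$ in Theorem~\ref{th:dsquare}.

\end{document}
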